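\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}\newcommand{\Pb}{\mathbb{P}}\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bJ}{\mathbf{J}}\newcommand{\bO}{\mathbf{O}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bd}{\mathbf{d}}\newcommand{\bff}{\mathbf{f}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bmm}{\mathbf{m}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
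\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\SPM}{\mathbf{\Sigma}_{\mathrm{PM}}}
\allowdisplaybreaks

\title{The Optimal Error of Probit Regression with Random Difficulties,\\ for Every Design and Every SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probit models describe binary responses in testing, ranking, and one-bit sensing. The error of the best linear estimator is known exactly, but guarantees for the optimal estimator typically require a random design matrix, a large-sample limit, or a bounded signal-to-noise ratio (SNR). This paper determines the optimal error covariance up to universal constant factors, for every design matrix, Gaussian prior, and SNR, provided that the known item difficulties are random and spread more widely than the abilities. The answer is the error of a linear Gaussian model in which an item of difficulty $m$ has noise variance $1+m^2$. It is also given by a deterministic equation, made of $\ell_1$ Lewis weights and a logarithmic term for pairs of nearly parallel items. We show that a doubly logarithmic number of rounds of linear estimation attains this error. As an application, we find the number of items that a nonadaptive multidimensional test needs at any noise level, with no logarithmic gap.
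\end{abstract}

\section{Introduction}

This paper determines, up to universal constant factors, the smallest error with which the parameters of a probit item response model can be estimated. We consider the model
\begin{align}\label{eq:model}
\by=\sign(\bD\bx+\bmm+\bw).
\end{align}
The vector $\by\in\{-1,+1\}^M$ holds the responses, and $\bx\sim\mathcal N(\mathbf 0,\bC_\bx)$ holds $N$ unknown parameters, with $\bC_\bx$ positive definite. The design matrix $\bD$ has rows $\bd_i^T$, the bias vector $\bmm$ is known, and the noise $\bw$ is standard normal. If $N=1$ and all entries of $\bD$ are one, then \eqref{eq:model} is the probit Rasch model \cite{rasch} for a user who answers items of difficulties $-m_i$. A general $\bD$ describes a multidimensional test, such as the latent factor model of \cite{sparfa} with calibrated items. In signal processing, \eqref{eq:model} is a one-bit measurement system with dither $\bmm$.

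The designer of a test needs to know the estimation error before any response is collected. Lan, Chiang, and Studer \cite{lan} computed this error exactly for the linear minimum mean-squared error (L-MMSE) estimator. They proposed it as an upper bound on the optimal error and compared it with the lower bound from Fisher information. Neither bound has the right order in general. As they showed, the linear error in the complete Rasch model stays bounded away from zero when the numbers of users and items grow. The Fisher bound on the relative error tends to zero as the SNR grows, although $M$ bits cannot determine a continuous vector.

Two questions thus remain. What is the optimal error of a given design? And can linear estimation reach it?

\subsection{Contributions}

We answer both questions when the biases are independent Gaussian variables whose spread exceeds that of the latent responses. The design is arbitrary and deterministic. All constants are independent of $M$, $N$, $\bD$, $\bC_\bx$, and the SNR.

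First, we show that the optimal error covariance is within constant factors of
\begin{align}\label{eq:G}
\bG=\E_{\bmm}\bigg[\Big(\bC_\bx^{-1}+\sum_{i=1}^M\frac{\bd_i\bd_i^T}{1+m_i^2}\Big)^{-1}\bigg].
\end{align}
The comparison holds in the positive semidefinite order, so it covers every parameter and every linear combination of parameters. We also give a deterministic equation for this matrix. It shows that single items and pairs of nearly parallel items account for all the information, up to a constant factor.

Second, we attain this error by iterating a linear estimator, each time centered at the previous estimate. The number of rounds is doubly logarithmic in $M$ and the SNR.

Third, we solve the equation in two cases. For the complete Rasch design with known random offsets, the pairs reduce the error of item comparisons by a logarithmic factor. For multidimensional tests, every equal-norm tight frame with random difficulties is optimal up to a constant among all nonadaptive tests.

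\section{Probit Regression with Random Difficulties}

Unless stated otherwise, the biases are independent of each other and of $(\bx,\bw)$, and
\begin{align}\label{eq:spread}
m_i\sim\mathcal N(0,\beta_i^2),\qquad \beta_i^2\ge 9\,(1+\bd_i^T\bC_\bx\bd_i).
\end{align}
Thus the standard deviation of each difficulty is at least three times that of the latent response $\bd_i^T\bx+w_i$. The estimator knows $\bmm$. This models items drawn from a wide calibrated bank, or a quantizer with Gaussian dither \cite{ksw}. We write $\gamma=\max_i\bd_i^T\bC_\bx\bd_i$ for the largest SNR of an item.

For numbers or symmetric matrices, $A\lesssim B$ means that $KB-A$ is nonnegative or positive semidefinite for a universal constant $K$. We write $A\asymp B$ if $A\lesssim B$ and $B\lesssim A$, and we put $t_+=\max\{t,0\}$.

\subsection{Estimators}

The posterior mean (PM) estimator is $\hat\bx^{\mathrm{PM}}=\E[\bx\mid\by,\bmm]$. Its error covariance is
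\[
\SPM=\E_{\bx,\bw,\bmm}\big[(\bx-\hat\bx^{\mathrm{PM}})(\bx-\hat\bx^{\mathrm{PM}})^T\big].
\]
No estimator has a smaller error covariance, and $\tr\SPM$ is the minimum mean-squared error (MSE).

The L-MMSE estimator of \cite{lan} is the best affine function of $\by$. Our estimator uses simpler affine statistics, which are exactly unbiased over the random difficulties. For one item, the statistic divides a centered response by the density of the threshold. This is the special regressor transformation of Lewbel \cite{lewbel}. We combine it with a second statistic for pairs of items and with cross-fitting \cite{dml}.

\subsection{Existing Performance Guarantees}

Guarantees that remain sharp at high SNR have mostly been obtained for random designs. For logistic regression with Gaussian covariates, Hsu and Mazumdar \cite{hsu} found three regimes of the sample complexity, up to logarithmic factors; see also \cite{kvdg,chenmaz}. For noiseless dithered one-bit measurements with i.i.d.\ isotropic sub-Gaussian rows, Chen and Yuan \cite{chenyuan} obtain Euclidean error of order $N/M$ on the unit ball, up to logarithms. Slower rates are known for partial circulant matrices \cite{dm}. The results of \cite{chenyuan,dm} are uniform over signals and allow sparsity, whereas ours average over a Gaussian prior. For uniform noise and random frames, an MSE of order $M^{-2}$ is studied in \cite{rangan,powell}.

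For deterministic comparison designs, error bounds are expressed through graph Laplacians and effective resistances \cite{shah,hendrickx}. Their constants depend on the range of the parameters, and hence on the SNR. We are not aware of an earlier characterization of the optimal error that is uniform over both designs and SNRs.

Our proofs use several existing ideas. Lewis weights originate in \cite{lewis}. We use the contraction argument of \cite{cohenpeng} for them, and they have been applied to subsampling for classification in \cite{mai}. The lower bound starts from a weighted Bayesian Cram\'er--Rao inequality in the spirit of \cite{bmz,gill}, with a trace estimate familiar from logarithmic barriers \cite{llv}. It then uses a corrected version of the randomized Kaczmarz method \cite{sv}.

\section{Main Results}

For a positive semidefinite $N\times N$ matrix $\bC$, define
\[
s_i=\sqrt{1+\bd_i^T\bC\bd_i},\qquad \alpha_i=\frac{s_i}{\beta_i},\qquad \bff_i=\frac{\bd_i}{s_i},\qquad r_{ij}=\bff_i^T\bC\bff_j .
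\]
If $\bx$ had covariance $\bC$, then $s_i$ and $r_{ij}$, $i\ne j$, would be the standard deviations and correlations of the latent responses. We call two distinct items \emph{close}, and write $i\sim j$, if $|r_{ij}|>1/2$. For close items, let
\[
\bff_{ij}=\bff_i-\sign(r_{ij})\bff_j,\qquad \delta_{ij}=\sqrt{2-2|r_{ij}|},\qquad L_{ij}=\log(1/\delta_{ij}).
\]
A sum over $i\sim j$ counts each unordered pair once. The following theorem, proved in Appendix~\ref{app:main}, identifies the optimal error.

\begin{thm}\label{thm:main}
Let $\bD$ and $\bC_\bx$ be arbitrary and assume \eqref{eq:spread}. The equation
\begin{align}\label{eq:fp}
\bC^{-1}=\bC_\bx^{-1}+\sum_i\alpha_i\bff_i\bff_i^T+\sum_{i\sim j}\alpha_i\alpha_jL_{ij}\,\bff_{ij}\bff_{ij}^T
\end{align}
has a positive definite solution, and every such solution satisfies
\[
\SPM\asymp\bG\asymp\bC .
\]
\end{thm}

The matrix $\bG$ is the error covariance of a linear Gaussian model with known noise variances $1+m_i^2$. Informally, a response is worth a linear measurement whose noise is the distance from the latent response to the threshold. Equation \eqref{eq:fp} has a similar reading. The number $\alpha_i$ is, up to a constant, the probability that threshold $i$ falls within the remaining uncertainty about its latent response. The last sum arises when two nearly parallel thresholds trap $\bx$ in a thin slab.

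The next theorem shows that repeated linear estimation attains this error. The estimator is constructed and analyzed in Appendix~\ref{app:est}.

\begin{thm}\label{thm:est}
Assume \eqref{eq:spread} and let $\bC$ solve \eqref{eq:fp}. There is a randomized iterated linear (IL) estimator with $\lceil\log_{3/2}\log(3+M\gamma)\rceil$ rounds such that
\[
\E\big[(\bx-\hat\bx^{\mathrm{IL}})(\bx-\hat\bx^{\mathrm{IL}})^T\big]\lesssim\bC .
\]
Every estimate computed in a round is a sum of three terms. Each term takes one estimate from the previous round and is affine in responses that this estimate did not use.
\end{thm}

The lower bound in Theorem~\ref{thm:main} begins with an inequality that needs no assumption on the biases. Its proof is in Appendix~\ref{app:cr}.

\begin{prop}\label{prop:cr}
Fix any $\bD$, $\bmm$, and $\by$. Let $z_i=\bd_i^T\bx+m_i$ and
\[
\bH=\bC_\bx^{-1}+\sum_i\frac{\bd_i\bd_i^T}{1+(y_iz_i)_+^2}.
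\]
Then $\operatorname{Cov}(\bx\mid\by)\gtrsim\E[\bH^{-1}\mid\by]$.
\end{prop}

Dropping the pairs from \eqref{eq:fp} leaves a regularized version of the equation for $\ell_1$ Lewis weights, which is easy to solve. All corollaries are proved in Appendix~\ref{app:cor}.

\begin{cor}\label{cor:lewis}
Assume \eqref{eq:spread}. The equation
\begin{align}\label{eq:lewis}
\bC_{\mathrm L}=\Big(\bC_\bx^{-1}+\sum_i\frac{\bd_i\bd_i^T}{\beta_i\sqrt{1+\bd_i^T\bC_{\mathrm L}\bd_i}}\Big)^{-1}
\end{align}
has a unique positive definite solution, to which fixed-point iteration converges geometrically. Moreover,
\[
\frac{\bC_{\mathrm L}}{\log(3+\gamma)}\lesssim\SPM\lesssim\bC_{\mathrm L}.
\]
If the sum over pairs in \eqref{eq:fp} vanishes at $\bC_{\mathrm L}$, then $\SPM\asymp\bC_{\mathrm L}$.
\end{cor}

\begin{rem}
Under \eqref{eq:spread}, the average Fisher information of response $i$ is of order $\bd_i\bd_i^T/\beta_i$. Up to constants, the Bayesian Fisher bound is therefore \eqref{eq:lewis} with every square root replaced by one. It has the right order when the $s_i$ are bounded, that is, when the test is long enough to resolve every latent response to the noise level.
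\end{rem}

\begin{rem}\label{rem:scope}
Some spread of the difficulties is necessary. Let $N=1$, $\bd_i=1$, and $\bmm=\mathbf 0$, and let the prior variance grow. With probability tending to one, all responses equal $\sign(x)$. The optimal error then diverges, while $\bG\le1/M$. In particular, our upper bounds do not cover the Rasch model with all parameters unknown and no offsets, although Proposition~\ref{prop:cr} does.
\end{rem}

We now apply these results to unknown and to known item parameters.

\subsection{First Case: Unknown Item Parameters}

Suppose that user $u$ answers item $q$ correctly with probability $\Phi(a_u-d_q+m_{uq})$, where $\Phi$ is the standard normal distribution function. The abilities $a_u$ and difficulties $d_q$ are unknown and i.i.d.\ $\mathcal N(0,\sigma^2)$. The known offset $m_{uq}$ may describe a randomly chosen variant of the item, or a handicap.

For any pattern of missing responses, Theorem~\ref{thm:main} has an electrical interpretation. Join $u$ and $q$ by a resistor $1+m_{uq}^2$ whenever their response is observed, and join each vertex to the ground by a resistor $\sigma^2$. The optimal MSE of $a_u$ is then within constant factors of the expected effective resistance between $u$ and the ground. For the complete design, we obtain explicit expressions.

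\begin{cor}\label{cor:rasch}
Suppose that each of $U$ users answers each of $Q$ items, where $U\ge Q\ge3$. Let $\sigma\ge1$, and let the offsets be i.i.d.\ $\mathcal N(0,36\sigma^2)$. The optimal errors of an ability and of a difference of two difficulties satisfy
\begin{align*}
\mathit{MSE}(a_u)&\asymp\frac{\sigma}{Q}+\frac{\sigma^2}{Q^2}+\frac{\sigma^2}{U},\\
\mathit{MSE}(d_q-d_{q'})&\asymp\frac{\sigma}{U}+\frac{\sigma^2}{UQ\,\log\big(2+\min\{U,\sigma\}/Q\big)} .
\end{align*}
\end{cor}

The logarithm comes from pairs of responses by the same user, and \eqref{eq:lewis} gives the same expressions without it. Taking $Q=3$ and $U=\sigma$ shows that the pairs cannot be removed from \eqref{eq:fp}, and that the logarithmic factor in Corollary~\ref{cor:lewis} is attained. The resulting factor $1/(U\log U)$ parallels the classical rate for locating a density that vanishes linearly at an endpoint \cite{woodroofe}.

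\subsection{Second Case: Known Item Parameters}

Consider first one user with prior variance $\sigma^2$ who answers $Q$ Rasch items. Let the known difficulties have variance $\beta^2\ge9(1+\sigma^2)$. All vectors $\bff_{ij}$ vanish, so \eqref{eq:fp} reads $C^{-1}=\sigma^{-2}+Q/(\beta\sqrt{1+C})$. The optimal MSE is therefore of order $\min\{\sigma^2,\ \beta/Q+\beta^2/Q^2\}$.

In higher dimension, we can also optimize over the test.

\begin{cor}\label{cor:design}
Let $\bC_\bx=\bI$ and $\gamma>0$, and put
\[
\varepsilon^*=\min\Big\{1,\ \frac NM\Big(\frac1\gamma+\frac1{\sqrt\gamma}\Big)+\frac{N^2}{M^2}\Big\}.
\]
\emph{(i)} For every design with $\|\bd_i\|^2\le\gamma$ and every deterministic bias vector, every estimator has $\E\|\bx-\hat\bx\|^2\gtrsim N\varepsilon^*$.

\noindent\emph{(ii)} If $\|\bd_i\|^2=\gamma$, $\bD^T\bD=(M\gamma/N)\bI$, and $\beta_i^2=9(1+\gamma)$, then the PM and IL estimators have $\E\|\bx-\hat\bx\|^2\asymp N\varepsilon^*$.
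\end{cor}

Equal-norm tight frames exist for all $M\ge N$. Hence, for $\varepsilon$ below a universal constant, the shortest nonadaptive test with MSE $\varepsilon$ per coordinate has
\[
M\asymp N\Big(\frac1{\varepsilon\gamma}+\frac1{\varepsilon\sqrt\gamma}+\frac1{\sqrt\varepsilon}\Big)
\]
items. These are the three regimes found in \cite{hsu} for Gaussian covariates. Here they hold for every equal-norm tight frame, including real Fourier and Hadamard frames, and without logarithmic factors. The Fisher bound misses the third regime.

\section{Conclusions}

We have determined the optimal error covariance of probit regression with widely spread random difficulties, up to universal constants, for every design and SNR. The error is that of a linear Gaussian model with random noise variances, it is governed by single items and close pairs, and a few rounds of linear estimation attain it. We have not optimized the constants, and those given by our proofs are large. It remains open to find a comparable formula for arbitrary deterministic difficulties, and to treat models with guessing.

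\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Replacing $\bx$ by $\bC_\bx^{-1/2}\bx$ and $\bd_i$ by $\bC_\bx^{1/2}\bd_i$, we assume $\bC_\bx=\bI$ in Appendices~\ref{app:main}--\ref{app:cr}.

\paragraph{The fixed point.}
We always have $|r_{ij}|<1$, and $L_{ij}\to0$ as $|r_{ij}|\downarrow1/2$. The inverse of the right side of \eqref{eq:fp} is therefore a continuous map of $\{\mathbf 0\preceq\bC\preceq\bI\}$ into itself. Brouwer's theorem gives a solution.

Every solution has $\bC\preceq\bI$, so $\alpha_i\le1/3$. Since $\sum_j\alpha_j\bff_j\bff_j^T\preceq\bC^{-1}$, we have $\sum_j\alpha_jr_{ij}^2\le\bff_i^T\bC\bff_i=1-s_i^{-2}$. We also have
\begin{align}\label{eq:delta}
\delta_{ij}^2=\bff_{ij}^T\bC\bff_{ij}+s_i^{-2}+s_j^{-2}.
\end{align}
It follows that, for every $i$,
\begin{align}\label{eq:mass}
\sum_{j:\,j\sim i}\alpha_j\le4,\qquad L_{ij}\le\log s_i,\qquad \sum_{j:\,j\sim i}\alpha_jL_{ij}\le s_i^2 .
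\end{align}
In particular, for any numbers $c_i$ and any choice of signs,
\begin{align}\label{eq:pairsingle}
\sum_{i\sim j}\alpha_i\alpha_j(c_i\pm c_j)^2\le8\sum_i\alpha_ic_i^2 .
\end{align}
Theorem~\ref{thm:est} gives $\SPM\lesssim\bC$. It remains to prove $\bG\lesssim\SPM$ and $\bC\lesssim\bG$.

\paragraph{Proof that $\bG\lesssim\SPM$.}
Let $R_i^2=1+(y_iz_i)_+^2$. Given $\bx$, the variables $R_i\ge1$ are independent. If $y_iz_i<0$, then $|z_i|\le|w_i|$. Hence
\begin{align}\label{eq:Rz}
R_i\le t\quad\Longrightarrow\quad|z_i|\le t+|w_i| .
\end{align}
The function $F(t)=\Pb(|m_i|\le t)$ is concave on $[0,\infty)$, and shifting $m_i$ can only decrease this probability. For $t\ge1$, we obtain
\[
\Pb(R_i\le t\mid\bx)\le\E F(t+|w_i|)\le F(2t)\le\Pb(1+m_i^2\le5t^2).
\]
Thus $R_i^2$ stochastically dominates $(1+m_i^2)/5$, given $\bx$. By monotonicity of the matrix inverse, $\E\bH^{-1}\succeq\bG/5$. Proposition~\ref{prop:cr} now gives the claim.

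\paragraph{Proof that $\bC\lesssim\bG$.}
We need a random vector that stays correlated with a given direction and is almost orthogonal to all very precise measurements. The following lemma, proved in Appendix~\ref{app:ext}, provides it. For unit vectors $\bu,\bu'$, write $r=\bu^T\bu'$ and $\delta=\sqrt{2-2|r|}$.

\begin{lem}\label{lem:ext}
Let $\nu$ be a finite, finitely supported measure on the unit sphere of a Euclidean space. Suppose that, for all $\bv$,
\[
\int(\bu^T\bv)^2\,d\nu\le64\|\bv\|^2,\qquad
\iint_{0<\delta<1}\log\frac1\delta\,\big((\bu-\sign(r)\bu')^T\bv\big)^2\,d\nu\,d\nu\le64\|\bv\|^2 .
\]
Let $\mathcal P$ be a Poisson process of points $(\bu,\rho)$, $\rho>0$, with intensity $d\nu\,d\rho$. For every unit vector $\bv$, there is a random vector $\bX=\bX(\mathcal P)$ with
\[
\E\,\bv^T\bX\ge\frac12,\qquad \E\Big[\|\bX\|^2+\sum_{(\bu,\rho)\in\mathcal P}\frac{(\bu^T\bX)^2}{\rho^2}\Big]\lesssim1 .
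\]
\end{lem}

Let $\bu_i=(\bC^{1/2}\bff_i,\ \mathbf e_i/s_i)\in\R^{N+M}$, where $\mathbf e_i$ is a coordinate vector. These are unit vectors, and $\bu_i^T\bu_j=r_{ij}$ for $i\ne j$. Write a vector of $\R^{N+M}$ as $\bX=(\bX',\bX'')$. Applying \eqref{eq:fp} to the first block and \eqref{eq:mass} to the second gives
\begin{align}\label{eq:lift}
\sum_i\alpha_i(\bu_i^T\bX)^2\le2\|\bX\|^2,\qquad
\sum_{i\sim j}\alpha_i\alpha_jL_{ij}\big((\bu_i-\sign(r_{ij})\bu_j)^T\bX\big)^2\le2\|\bX\|^2 .
\end{align}
Lemma~\ref{lem:ext} therefore applies to the measure $\nu$ with mass $2\alpha_i$ at $\bu_i$.

Put $\rho_i=|m_i|/s_i$. Then $\bG=\bC^{1/2}\,\E[\widetilde\bH^{-1}]\,\bC^{1/2}$, where
\[
\widetilde\bH=\bC+\sum_i\frac{\bC^{1/2}\bff_i\bff_i^T\bC^{1/2}}{s_i^{-2}+\rho_i^2}.
\]
Since $\bff_i^T\bC^{1/2}\bX'=\bu_i^T\bX-X_i''/s_i$, the Cauchy--Schwarz inequality gives
\[
\bX'^T\widetilde\bH\bX'\le\|\bX\|^2+\sum_i(\bu_i^T\bX)^2/\rho_i^2 .
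\]

Let $\rho_i^*$ be the smallest $\rho$ with $(\bu_i,\rho)\in\mathcal P$. For $t\le1/(2\alpha_i)$, we have $\Pb(\rho_i\le t)\le\alpha_it\le\Pb(\rho_i^*\le t)$. We may thus couple $\bmm$ and $\mathcal P$ so that $\rho_i\ge\min\{\rho_i^*,1/(2\alpha_i)\}$ for all $i$. Then $\rho_i^{-2}\le(\rho_i^*)^{-2}+4\alpha_i/3$, and \eqref{eq:lift} yields
\begin{align}\label{eq:dom}
\bX'^T\widetilde\bH\bX'\le4\|\bX\|^2+\sum_{(\bu,\rho)\in\mathcal P}(\bu^T\bX)^2/\rho^2 .
\end{align}
For a unit vector $\bv\in\R^N$, apply Lemma~\ref{lem:ext} to $(\bv,\mathbf 0)$. We get
\[
\tfrac14\le(\E\,\bv^T\bX')^2\le\E[\bv^T\widetilde\bH^{-1}\bv]\;\E[\bX'^T\widetilde\bH\bX']\lesssim\E[\bv^T\widetilde\bH^{-1}\bv].
\]
Hence $\bC\lesssim\bG$. \qed

\section{Proof of Lemma~\ref{lem:ext}}\label{app:ext}

We project $\bv$ successively onto the hyperplanes $\bu^\perp$, in order of decreasing $\rho$. Each projection disturbs the earlier ones, and the total disturbance can diverge logarithmically. We therefore cancel the disturbance of each pair of points, unless the two directions are almost parallel. The remaining pairs are controlled by the second hypothesis.

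\paragraph{Step 1: Reduction to small $\rho$.}
Let $t_0\le2^{-20}$ be a universal constant, to be chosen in Step 5. The implied constants in Steps 2--5 do not depend on it. For $t\le t_0$, the functional
\begin{align}\label{eq:functional}
t^{-1/2}\|\bX-\bv\|^2+\sum_{\rho\le t}(\bu^T\bX)^2/\rho^2
\end{align}
is minimized by $\bX=\bO_t\bv$, where $\bO_t=(\bI+t^{1/2}\sum_{\rho\le t}\bu\bu^T/\rho^2)^{-1}$. This matrix is a contraction and depends only on the points with $\rho\le t$.

Let $\Lambda$ be the supremum of the expected minimum of \eqref{eq:functional} over unit vectors $\bv$ and $t\le t_0$. It is finite: take $\bX=\bv$ if there is no point with $\rho\le t$, and $\bX=\mathbf 0$ otherwise. We will show that $\Lambda\lesssim1$. The lemma then follows with $\bX=\bO_t\bv$, for a universal $t$ so small that $\Lambda t^{1/2}\le1/4$. Indeed, the points with $\rho>t$ are independent of $\bX$ and contribute at most $64/t$.

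\paragraph{Step 2: Poisson estimates.}
We use the Mecke formula \cite[Ch.~4]{last}. It states that $\E\sum_{p\in\mathcal P}\varphi(p,\mathcal P-p)=\int\E\varphi(p,\mathcal P)\,dp$ for $\varphi\ge0$, where $p=(\bu,\rho)$ and $dp=d\nu\,d\rho$. Applying it repeatedly gives, for bounded vector-valued kernels supported on bounded $\rho$,
\begin{align}
\E\Big\|\sum_p\kappa(p)\Big\|^2&=\Big\|\int\kappa\Big\|^2+\int\|\kappa\|^2,\label{eq:m1}\\
\E\Big\|\sum_{p\ne p'}\kappa(p,p')\Big\|^2&\lesssim\Big\|\iint\kappa\Big\|^2+\int\Big\|\int\kappa\,dp'\Big\|^2dp+\int\Big\|\int\kappa\,dp\Big\|^2dp'+\iint\|\kappa\|^2.\label{eq:m2}
\end{align}

Fix $t\le t_0$ and a unit vector $\bv$. Define the \emph{energy} of a function $\varphi(p,\mathcal P)$ as
\[
\int_0^t\!\!\int\E\,\varphi(p,\mathcal P)^2\,d\nu\,\frac{d\rho}{\rho^2}.
\]
Its square root satisfies the triangle inequality. The expected sum in \eqref{eq:functional} is the energy of the \emph{residual} $\bu^T\bX(\mathcal P+p)$.

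For a random matrix $\bZ$, put $\|\bZ\|_*^2=\sup_{\|\mathbf a\|=1}\E\|\bZ\mathbf a\|^2$. If the vector $\bY$ is independent of $\bZ$, then
\begin{align}\label{eq:indep}
\int\E\big(\bu^T\bZ(\bI-\bu\bu^T)\bY\big)^2d\nu\lesssim\|\bZ\|_*^2\,\E\|\bY\|^2,
\end{align}
because the square is at most $2(\bu^T\bZ\bY)^2+2\|\bZ\bu\|^2(\bu^T\bY)^2$.

Let $\Pi(a,b)$ be the product of the projections $\bI-\bu\bu^T$ over the points with $a<\rho<b$, larger $\rho$ acting first. Then
\[
\Pi(a,b)=\bI-\sum_{a<\rho<b}\bu\bu^T\,\Pi(\rho,b).
\]
Reveal the points in order of decreasing $\rho$. For a bounded predictable process $\bV_\rho$ and $b\le1$, we have $\E\|\sum_{a<\rho<b}\bu\bu^T\bV_\rho\|^2\lesssim\int_a^b\E\|\bV_\rho\|^2d\rho$. This follows from the isometry for the compensated sum and from Cauchy--Schwarz for the compensator. Apply it first with $\bV_\rho=\Pi(\rho,b)\mathbf a$. Then apply it on $(0,b)$ with $\bV_\rho=(\Pi(\rho,b)-\mathbf 1\{\rho>a\}\bI)\mathbf a$. The results are
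\begin{align}\label{eq:kacz}
\|\Pi(a,b)-\bI\|_*^2\lesssim b-a,\qquad
\Big\|\Pi(0,b)-\bI+\sum_{a<\rho<b}\bu\bu^T\Big\|_*^2\lesssim b^2+a .
\end{align}

\paragraph{Step 3: The residual of the projections.}
Put $\bY_\rho=\Pi(\rho,t)\bv$, so that $\|\bY_\rho\|\le1$. For $k\ge0$, let
\[
t_k=2^{-k}t,\qquad \tau_k=t_k^{21/20}\le t_{k+1},\qquad \epsilon_k=t_k^{1/20}.
\]
Define $\bg(\bu,\bu')=r(\bu'-r\bu)$. For $p=(\bu,\rho)$ with $t_{k+1}<\rho\le t_k$, the residual of $\bY_0$ is
\begin{align}\label{eq:res}
\bu^T(\Pi(0,\rho)-\bI)(\bI-\bu\bu^T)\bY_\rho
=-\sum_{\tau_k<\rho'<\rho}\bg(\bu,\bu')^T\bY_{t_k}+\mathrm{Rem}(p).
\end{align}
The remainder comes from replacing $\bY_\rho$ by $\bY_{t_k}$, and then $\Pi(0,\rho)-\bI$ by $-\sum_{\tau_k<\rho'<\rho}\bu'\bu'^T$. By \eqref{eq:indep} and \eqref{eq:kacz}, $\int\E\,\mathrm{Rem}(p)^2d\nu\lesssim t_k^2+\tau_k$. Its energy is thus $\lesssim\sum_k(t_k+\tau_k/t_k)\lesssim1$.

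Next consider the terms of the sum in \eqref{eq:res} with $\delta\le\epsilon_k$. For fixed $\bu$, the first hypothesis gives $\nu\{\bu':|r|\ge1/2\}\lesssim1$. Conditioning on $\bY_{t_k}$ and using \eqref{eq:m1}, we bound the energy of these terms by a constant times
\[
\sum_k\E\,\mathcal Q_k(\bY_{t_k}),\qquad \mathcal Q_k(\mathbf a)=\iint_{\delta\le\epsilon_k}(\bg^T\mathbf a)^2\,d\nu\,d\nu .
\]
We have $\mathcal Q_k(\mathbf a)\lesssim\|\mathbf a\|^2$ and $\E\|\bY_{t_k}-\bY_0\|^2\lesssim t_k$. The last sum is therefore $\lesssim1+\E\sum_k\mathcal Q_k(\bY_0)$. Now
\[
|\bg^T\mathbf a|\le|(\bu-\sign(r)\bu')^T\mathbf a|+\delta^2|\bu^T\mathbf a|,
\]
and $\bg=\mathbf 0$ when $\delta=0$. For $0<\delta<1$, the number of indices $k$ with $\epsilon_k\ge\delta$ is $\lesssim1+\log(1/\delta)$. The two hypotheses give $\sum_k\mathcal Q_k(\mathbf a)\lesssim\|\mathbf a\|^2$. These terms also have energy $\lesssim1$.

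\paragraph{Step 4: The correction.}
To cancel the other terms in \eqref{eq:res}, define
\begin{gather*}
\bB_k(\bu,\bu')=\mathbf 1\{\delta>\epsilon_k\}\,\frac{\bu-r\bu'}{1-r^2}\,\bg(\bu,\bu')^T,\\
\bA_k=\sum_{t_{k+1}<\rho\le t_k}\ \sum_{\tau_k<\rho'<\rho}\bB_k(\bu,\bu'),\qquad \bW_k=\bA_k\bY_{t_k}.
\end{gather*}
By construction,
\begin{align}\label{eq:dual}
\bu^T\bB_k(\bu,\bu')=\mathbf 1\{\delta>\epsilon_k\}\,\bg(\bu,\bu')^T,\qquad \bu'^T\bB_k(\bu,\bu')=\mathbf 0 .
\end{align}
Write $\bB_k=\bu\bu^T\bu'\bu'^T+\bB_k'$. If $\delta>\epsilon_k$, then $1-r^2\ge\epsilon_k^2/2$ and
\[
\bB_k'=\frac{r^2}{1-r^2}\big(r\bu\bu'^T+r\bu'\bu^T-\bu\bu^T-\bu'\bu'^T\big).
\]
Otherwise, $\bB_k'=-r\bu\bu'^T$ and $|r|\ge1/2$. In both cases,
\[
|\mathbf b^T\bB_k'\mathbf a|\le2\epsilon_k^{-2}r^2\big(|\bu^T\mathbf b|+|\bu'^T\mathbf b|\big)\big(|\bu^T\mathbf a|+|\bu'^T\mathbf a|\big).
\]
For a unit vector $\mathbf a$, each of the four quantities
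\[
\Big\|\iint\bB_k\mathbf a\Big\|^2,\quad
\int\Big\|\int\bB_k\mathbf a\,d\nu(\bu')\Big\|^2d\nu(\bu),\quad
\int\Big\|\int\bB_k\mathbf a\,d\nu(\bu)\Big\|^2d\nu(\bu'),\quad
\iint\|\bB_k\mathbf a\|^2
\]
is then $\lesssim\epsilon_k^{-4}$. For the part $\bu\bu^T\bu'\bu'^T$, this follows from $\int\bu\bu^Td\nu\preceq64\bI$. For $\bB_k'$, it follows from Cauchy--Schwarz and $\int r^2d\nu\le64$. Since $\bA_k$ is independent of $\bY_{t_k}$, inequality \eqref{eq:m2} gives
\begin{align}\label{eq:W}
\E\|\bW_k\|^2\le\|\bA_k\|_*^2\lesssim\epsilon_k^{-4}t_k^2=t_k^{9/5}.
\end{align}

Let $\Delta_p\bW_k=\bW_k(\mathcal P+p)-\bW_k(\mathcal P)$. If $\rho\le t_k$, this is a single sum over $\mathcal P$, and \eqref{eq:m1} applies. If $t_k<\rho<t$, it equals $-\bA_k\Pi(t_k,\rho)\bu\bu^T\bY_\rho$. Hence
\begin{align}\label{eq:DW}
\int\E\|\Delta_p\bW_k\|^2d\nu\lesssim
\begin{cases}t_k^{4/5},&\tau_k<\rho\le t_k,\\ t_k^{9/5},&t_k<\rho<t.\end{cases}
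\end{align}

\paragraph{Step 5: Closing the estimate.}
We test \eqref{eq:functional} with the almost surely finite sum
\[
\bX=\bY_0+\sum_k\bO_{\tau_k}\bW_k .
\]
By \eqref{eq:kacz} and \eqref{eq:W}, $\E\|\bX-\bv\|^2\lesssim t$.

The matrix $\bO_{\tau_k}$ is independent of $\bW_k$ and of $\Delta_p\bW_k$. On $\rho\le\tau_k$, the residual of $\bO_{\tau_k}\bW_k$ therefore has energy at most $\Lambda\E\|\bW_k\|^2\lesssim\Lambda t_k^{9/5}$. On $\rho>\tau_k$, this residual equals
\[
\bu^T\bO_{\tau_k}\bW_k+\bu^T(\bO_{\tau_k}-\bI)\Delta_p\bW_k+\bu^T\Delta_p\bW_k .
\]
By \eqref{eq:W}, the first term has energy $\lesssim t_k^{9/5}/\tau_k=t_k^{3/4}$. Since $\|\bO_{\tau_k}-\bI\|_*^2\le\Lambda\tau_k^{1/2}$, inequality \eqref{eq:DW} shows that the second has energy $\lesssim\Lambda\tau_k^{-1/2}t_k^{4/5}\le\Lambda t_k^{1/4}$. On $\rho>t_k$, the third has energy $\lesssim t_k^{4/5}$. On $\rho\le t_{k+1}$, it vanishes by \eqref{eq:dual}. On $t_{k+1}<\rho\le t_k$, again by \eqref{eq:dual}, it cancels exactly the terms of \eqref{eq:res} with $\delta>\epsilon_k$.

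By the triangle inequality, the residual of $\bX$ has energy
\[
\lesssim1+(1+\Lambda)\Big(\sum_kt_k^{1/8}\Big)^2\lesssim1+\Lambda t_0^{1/4}.
\]
Taking the supremum over $\bv$ and $t$ gives $\Lambda\le K+Kt_0^{1/4}\Lambda$ with a universal $K$. Choose $t_0$ with $Kt_0^{1/4}\le1/2$. Since $\Lambda$ is finite, $\Lambda\le2K$. \qed

\section{Proof of Theorem~\ref{thm:est}}\label{app:est}

Put $T_i=(\bd_i^T\bx+w_i)/s_i$ and $b_i=-m_i/s_i$. Almost surely, $(1+y_i)/2=\mathbf 1\{b_i<T_i\}$. The density of $b_i$ is
\[
\pi_i(b)=\frac{\alpha_i}{\sqrt{2\pi}\,h_i(b)},\qquad h_i(b)=\exp(\alpha_i^2b^2/2).
\]
Let $\bar h_i(b)=h_i(|b|+2)$. We have $\alpha_i\le1/3$, and $\alpha_iT_i$ is a centered Gaussian of variance at most $1/9$. Hence $\E\bar h_i(T_i)^4\lesssim1$.

\subsection{The statistics of one round}

Suppose that a preliminary estimate $\tilde\bx$ satisfies $\E(\bx-\tilde\bx)(\bx-\tilde\bx)^T\preceq\lambda\bC$, where $\lambda\ge1$. By \eqref{eq:delta},
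\begin{align}\label{eq:prelim}
\E(T_i-\bff_i^T\tilde\bx)^2\le2\lambda,\qquad
\E\big(T_i-\sign(r_{ij})T_j-\bff_{ij}^T\tilde\bx\big)^2\le2\lambda\delta_{ij}^2 .
\end{align}
Each item has a sampling weight $\xi_i\ge0$, specified in Appendix~\ref{app:rec}, which is zero if the item is unavailable. For a function $\varphi$ on $\R$, put
\[
\mu_i(\varphi)=\xi_i\frac{\varphi(b_i)}{\pi_i(b_i)},\qquad \bar\mu_i(\varphi)=\mu_i(\varphi)-\int\varphi,\qquad \|\varphi\|_i^2=\int\varphi^2h_i .
\]

\paragraph{Single items.}
Let $c_i$ minimize $(c-\bff_i^T\tilde\bx)^2/\lambda+\bar h_i(c)^4$ over $c$. Comparing with $c=T_i$ gives $\E(T_i-c_i)^2\lesssim\lambda$ and $\E\bar h_i(c_i)^4\lesssim1$. Define
\begin{align}\label{eq:Si}
\eta_i(b)=\mathbf 1\{b<T_i\}-\mathbf 1\{b<c_i\},\qquad S_i=c_i+\mu_i(\eta_i)=T_i+\bar\mu_i(\eta_i).
\end{align}
The statistic $S_i$ is affine in $y_i$. The function $\eta_i$ is supported between $c_i$ and $T_i$, so Cauchy--Schwarz gives $\E\|\eta_i\|_i^2\lesssim\lambda^{1/2}$.

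\paragraph{Close pairs.}
Fix $i\sim j$, and write $\delta=\delta_{ij}$ and $L=L_{ij}$. We describe the case $r_{ij}>0$. If $r_{ij}<0$, we first change the signs of $T_j,b_j,\bff_j,y_j$.

Let $\mathcal Q(e,e')=e^2+e'^2+(e-e')^2/\delta^2$, and let $(c,c')$ minimize
\[
\mathcal Q(c-\bff_i^T\tilde\bx,\ c'-\bff_j^T\tilde\bx)/\lambda+\bar h_i(c)^4+\bar h_j(c')^4 .
\]
Put $e=T_i-c$, $e'=T_j-c'$, and $Z=\max\{\bar h_i(T_i),\bar h_i(c),\bar h_j(T_j),\bar h_j(c')\}$. Comparing with $(T_i,T_j)$ and using \eqref{eq:prelim} gives
\begin{align}\label{eq:centers}
\E(e^2+e'^2)\lesssim\lambda,\qquad \E(e-e')^2\lesssim\lambda\delta^2,\qquad \E Z^4\lesssim1 .
\end{align}
Let $\eta(b)=\mathbf 1\{b<T_i\}-\mathbf 1\{b<c\}$ and $\eta'(b')=\mathbf 1\{b'<T_j\}-\mathbf 1\{b'<c'\}$. Let $\kappa(g)=\mathbf 1\{\delta\le|g|\le1\}/(2|g|)$, so that $\int\kappa=L$. If $\delta>1/\lambda$, set $k=0$. Otherwise, set
\[
k(b,b')=\kappa\big((b-c)-(b'-c')\big)\,\mathbf 1\{h_i(b)\le\delta^{-1/4}\}\,\mathbf 1\{h_j(b')\le\delta^{-1/4}\}.
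\]
The pair statistic is
\[
S_{ij}=L\big(c+\mu_i(\eta)-c'-\mu_j(\eta')\big)+(\mu_i\otimes\bar\mu_j)(k\eta)-(\bar\mu_i\otimes\mu_j)(k\eta').
\]
It evaluates $\eta$ only at $b_i$ and $\eta'$ only at $b_j$, so it is affine in $(y_i,y_j)$. Expanding each $\mu$ as $\bar\mu$ plus Lebesgue measure gives
\begin{align}\label{eq:Sij}
S_{ij}=L(T_i-T_j)+\bar\mu_i(\varphi_{ij})-\bar\mu_j(\varphi_{ji})+(\bar\mu_i\otimes\bar\mu_j)(\psi_{ij}),
\end{align}
where
\[
\varphi_{ij}=L\eta-\int k\eta'\,db',\qquad \varphi_{ji}=L\eta'-\int k\eta\,db,\qquad \psi_{ij}=k\,(\eta-\eta').
\]
Write $\|\psi\|_{ij}^2=\iint\psi(b,b')^2h_i(b)h_j(b')\,db\,db'$.

\begin{lem}\label{lem:pair}
We have $\E\|\varphi_{ij}\|_i^2+\E\|\varphi_{ji}\|_j^2\lesssim\lambda^{2/3}$ and $\E\|\psi_{ij}\|_{ij}^2\lesssim L+\lambda^{1/2}$.
\end{lem}

\begin{proof}
By symmetry, we may omit $\varphi_{ji}$. If $\delta>1/\lambda$, then $\psi_{ij}=0$ and $L\le\log\lambda$. In this case, $\E\|\varphi_{ij}\|_i^2\le L^2\E[Z|e|]\lesssim\lambda^{2/3}$.

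Now let $\delta\le1/\lambda$. Comparing the endpoints of the two intervals shows that, for every $g$,
\[
\int\big(\eta(c+\zeta)-\eta'(c'+\zeta-g)\big)^2d\zeta\lesssim|e-e'|+|g| .
\]
Suppose first that we remove the two cutoffs from $k$ and the weights $h_i,h_j$ from the norms. We have $\int\kappa|g|^{1/2}\le2$, $\int\kappa^2\le1/\delta$, and $\int\kappa^2|g|\le L$. Minkowski's inequality for $\varphi_{ij}$, and direct integration for $\psi_{ij}$, then give
\begin{align}\label{eq:unweighted}
\int\varphi_{ij}^2\lesssim1+L^2|e-e'|,\qquad \iint\psi_{ij}^2\lesssim L+|e-e'|/\delta .
\end{align}

Consider the event $\mathcal G=\{|e-e'|\le1,\ Z\le\delta^{-1/4}\}$. On $\mathcal G$, suppose that the factor $\kappa$ is nonzero at $(b,b')$, and that $\eta(b)\ne0$ or $\eta'(b')\ne0$. Then $b$ is within distance $2$ of the interval between $c$ and $T_i$, and $b'$ is within distance $2$ of the interval between $c'$ and $T_j$. At such points, $h_i,h_j\le Z$, and the cutoffs have no effect. Hence, on $\mathcal G$, the two weighted norms obey \eqref{eq:unweighted} with additional factors $Z$ and $Z^2$. By \eqref{eq:centers} and $L^2\delta\lesssim1$, their expectations over $\mathcal G$ are $\lesssim\lambda^{1/2}$ and $\lesssim L+\lambda^{1/2}$.

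By Markov's inequality, $\Pb(\mathcal G^c)\lesssim\lambda\delta^2+\delta\lesssim\delta$. The integral operator with kernel $k$ has norm at most $L$ on $L^2(\R)$. Using the cutoffs, we therefore always have
\[
\|\varphi_{ij}\|_i^2\le2L^2\big(Z|e|+\delta^{-1/4}|e'|\big),\qquad
\|\psi_{ij}\|_{ij}^2\lesssim\delta^{-1/2}\big(L+|e-e'|/\delta\big).
\]
By H\"older's inequality and \eqref{eq:centers}, the expectations over $\mathcal G^c$ are $\lesssim L^2\delta^{1/4}\lambda^{1/2}\lesssim\lambda^{1/2}$ and $\lesssim L+\lambda^{1/2}$.
\end{proof}

\subsection{The recursion}\label{app:rec}

A \emph{$p$-sample} is a set that contains each item independently with probability $p$, independently of $(\bx,\bw,\bmm)$. Suppose that we have an estimator that uses only the responses and biases in a $(p/3)$-sample and has error covariance at most $\lambda\bC$. We build an estimator for a $p$-sample $\mathcal S$.

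Assign each item of $\mathcal S$ independently and uniformly to one of three sets $\mathcal A_1,\mathcal A_2,\mathcal A_3$. Each $\mathcal A_l$ is a $(p/3)$-sample and gives an estimate $\tilde\bx_l$. Assign every single item and every close pair, sampled or not, to the first $l$ for which it does not meet $\mathcal A_l$. Compute its statistic with $\tilde\bx=\tilde\bx_l$ and with weights
\[
\xi_i=\frac{\mathbf 1\{i\in\mathcal S\}}{\Pb(i\in\mathcal S\mid\mathcal A_1,\dots,\mathcal A_l)} .
\]
For $l\le2$, the denominator is at least $p/3$. A pair assigned to $l=3$ lies in $\mathcal A_1\cup\mathcal A_2$, so its denominators equal one. The new estimate is
\begin{align}\label{eq:IL}
\hat\bx=\bC\Big(\sum_i\alpha_i\bff_iS_i+\sum_{i\sim j}\alpha_i\alpha_j\bff_{ij}S_{ij}\Big).
\end{align}
It uses only the responses and biases in $\mathcal S$. Grouping its terms by $l$ gives the three affine terms in the theorem.

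Fix $\bv$, and put $\theta_i=\bff_i^T\bC\bv$ and $\theta_{ij}=\bff_{ij}^T\bC\bv$. By \eqref{eq:fp} and \eqref{eq:pairsingle},
\begin{align}\label{eq:budget}
\|\bC\bv\|^2+\sum_i\alpha_i\theta_i^2+\sum_{i\sim j}\alpha_i\alpha_j(1+L_{ij})\theta_{ij}^2\le9\,\bv^T\bC\bv .
\end{align}

Insert \eqref{eq:Si} and \eqref{eq:Sij} into $\bv^T\hat\bx$. By \eqref{eq:fp}, the terms that contain no $\bar\mu$ add up to
\[
\bv^T\bx-\bv^T\bC\bx+\sum_i\frac{\alpha_iw_i}{s_i}\Big(\theta_i+\sum_{j:\,j\sim i}\pm\,\alpha_jL_{ij}\theta_{ij}\Big).
\]
By Cauchy--Schwarz, \eqref{eq:mass}, and \eqref{eq:budget}, this differs from $\bv^T\bx$ by $\lesssim\bv^T\bC\bv$ in mean square.

It remains to bound the terms that contain $\bar\mu$. Fix $l$, and condition on $\bx$, $\bw$, $\mathcal A_1,\dots,\mathcal A_l$, and $\tilde\bx_l$. This fixes the terms assigned to $l$ and all their functions $\eta_i,\varphi_{ij},\psi_{ij}$. For the items in these terms, the variables $\xi_i$ and $b_i$ are all conditionally independent. Each $b_i$ has density $\pi_i$, and each $\xi_i$ has mean one and second moment at most $3/p$. Thus $\bar\mu_i(\varphi)$ is centered, with variance $\lesssim\|\varphi\|_i^2/(p\alpha_i)$. Similarly, $(\bar\mu_i\otimes\bar\mu_j)(\psi)$ has mean zero in each of its two items, and variance $\lesssim\|\psi\|_{ij}^2/(p^2\alpha_i\alpha_j)$.

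Group the first-order terms by item. These groups and the second-order terms are mutually orthogonal. Using $\sum_{j:j\sim i}\alpha_j\le4$ within each group, we bound the conditional variance by a constant times
\[
\frac1p\sum_i\alpha_i\Big(\theta_i^2\|\eta_i\|_i^2+\sum_{j:\,j\sim i}\alpha_j\theta_{ij}^2\|\varphi_{ij}\|_i^2\Big)
+\frac1{p^2}\sum_{i\sim j}\alpha_i\alpha_j\theta_{ij}^2\|\psi_{ij}\|_{ij}^2 .
\]
Here we have enlarged the sums to all items and pairs, with all functions computed from $\tilde\bx_l$. The bound on $\eta_i$ and Lemma~\ref{lem:pair} used only \eqref{eq:prelim} and required no independence. Together with \eqref{eq:budget}, they show that the expectation of this expression is $\lesssim p^{-2}\lambda^{2/3}\bv^T\bC\bv$. Summing over the three values of $l$ gives
\[
\E(\bx-\hat\bx)(\bx-\hat\bx)^T\preceq Kp^{-2}\lambda^{2/3}\,\bC
\]
for a universal $K\ge1$.

By \eqref{eq:fp} and \eqref{eq:mass}, $\|\bC^{-1}\|\le1+3\sum_i\alpha_i\|\bd_i\|^2\le1+M\gamma$. The zero estimator therefore satisfies the hypothesis with $\lambda=1+M\gamma$. Start from it at $p=3^{-n}$ and apply \eqref{eq:IL} for $n$ rounds, ending at $p=1$. The result is $\hat\bx^{\mathrm{IL}}$, and its error covariance is at most
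\[
(1+M\gamma)^{(2/3)^n}\prod_{j=0}^{n-1}(K9^j)^{(2/3)^j}\;\bC .
\]
The product is bounded by a universal constant. So is the first factor, once $(3/2)^n\ge\log(3+M\gamma)$. \qed

\section{Proof of Proposition~\ref{prop:cr}}\label{app:cr}

All expectations in this section are posterior expectations. The posterior density is proportional to $\exp(-\Psi)$, where $\Psi=\|\bx\|^2/2-\sum_i\log\Phi(y_iz_i)$. Let $\omega(t)=1/(1+t_+^2)$ and $\omega_i=\omega(y_iz_i)$. The function $-(\log\Phi)''$ takes values in $(0,1)$ and has Gaussian decay at $+\infty$. Hence $-(\log\Phi)''\lesssim\omega$ and $\nabla^2\Psi\lesssim\bH$.

Fix $\bv$. The vector field $\bV=\bH^{-1}\bv$ is bounded, and its Jacobian $\bJ$ is bounded and Lipschitz. Put $W=\bV^T\nabla\Psi-\operatorname{div}\bV$. Integration by parts gives
\[
\E W=0,\qquad \E[W\bv^T\bx]=\E[\bv^T\bV],\qquad \E W^2=\E\big[\bV^T\nabla^2\Psi\,\bV+\tr(\bJ^2)\big].
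\]

Let $\mathbf a_i=\omega_i^{1/2}\bH^{-1/2}\bd_i$, so that $\sum_i\mathbf a_i\mathbf a_i^T\preceq\bI$. Differentiating $\bH\bV=\bv$ shows that $\bJ$ is similar to $-\sum_ic_i\mathbf a_i\mathbf a_i^T$, where $c_i=y_i\omega'(y_iz_i)\,\bd_i^T\bV/\omega_i$. Since $|\omega'|\le2\omega^{3/2}$,
\[
\tr(\bJ^2)=\sum_{i,j}c_ic_j(\mathbf a_i^T\mathbf a_j)^2\le\sum_ic_i^2\sum_j(\mathbf a_i^T\mathbf a_j)^2\le\sum_ic_i^2\le4\,\bV^T\bH\bV .
\]
Both $\bV^T\bH\bV$ and $\bv^T\bV$ equal $\bv^T\bH^{-1}\bv$. By Cauchy--Schwarz,
\[
\operatorname{Var}(\bv^T\bx)\ge\frac{(\E\,\bv^T\bV)^2}{\E W^2}\gtrsim\E[\bv^T\bH^{-1}\bv].
\]
This proves the proposition. \qed

\section{Proofs of the Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:lewis}]
Let $\mathcal T$ be the map on the right side of \eqref{eq:lewis}. If $\bC\preceq\theta\bC'$ with $\theta\ge1$, then $\mathcal T(\bC)\preceq\sqrt\theta\,\mathcal T(\bC')$. Thus $\mathcal T$ halves distances in the complete metric $\|\log(\bC^{-1/2}\bC'\bC^{-1/2})\|$ on positive definite matrices. This gives existence, uniqueness, and convergence.

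The upper bound follows from Appendix~\ref{app:est} with $\bC=\bC_{\mathrm L}$ and all pairs omitted.

For the lower bound, repeat Appendix~\ref{app:main} with $\bC=\bC_{\mathrm L}$, and put $\ell=\log(3+\gamma)$. The bounds \eqref{eq:mass}, \eqref{eq:pairsingle}, and \eqref{eq:dom} still hold, as does the first bound in \eqref{eq:lift}. Since $L_{ij}\le\ell/2$, the second bound in \eqref{eq:lift} holds with $8\ell$ in place of $2$. Multiplying every $\rho$ by $\sqrt\ell$ produces a Poisson process with measure $\nu/\sqrt\ell$, to which Lemma~\ref{lem:ext} applies. The right side of \eqref{eq:dom} then has expectation $\lesssim\ell$, so $\bG\gtrsim\bC_{\mathrm L}/\ell$.

Finally, if the sum over pairs vanishes at $\bC_{\mathrm L}$, then $\bC_{\mathrm L}$ solves \eqref{eq:fp}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rasch}]
Let $\bx$ list the $a_u$ and the $-d_q$, so that each row of $\bD$ contains two ones. Condition \eqref{eq:spread} holds with $\beta=6\sigma$. The matrix $\bD^T\bD$ has eigenvalue $Q$ on user contrasts and $U$ on item contrasts, and two further eigenvalues $U+Q$ and $0$.

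Apply Brouwer's theorem within the matrices that are invariant under permutations of users and of items. The resulting solution $\bC$ has eigenvalues $c_a$ on user contrasts, $c_d$ on item contrasts, and $\sigma^2$ on the kernel of $\bD$. All $s_i$ equal one number $s\lesssim\sigma$, and the first sum in \eqref{eq:fp} is $\bD^T\bD/(\beta s)$. On the orthogonal complement of the kernel, $\bC$ is thus bounded by
\[
\bar c=\big(\sigma^{-2}+Q/(\beta s)\big)^{-1}\asymp\sigma s/Q .
\]
In particular, $s^2\le1+2\bar c$. If a close pair exists, then $s^2>2$, and so $s^2\le4\bar c$.

Call a close pair \emph{special} if it consists of two positively correlated responses of one user. Special pairs contribute nothing on user contrasts. For any other close pair, the projection of $s\bff_{ij}$ on user contrasts has squared norm at least $2/3$. Then \eqref{eq:delta} gives $\delta_{ij}^2\ge c_a/(6\bar c)$. From \eqref{eq:fp} and \eqref{eq:pairsingle}, we get $\bar c/c_a\lesssim1+\log(\bar c/c_a)$. Therefore $c_a\asymp\bar c$, and the non-special pairs contribute at most a constant times the first sum.

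It follows that $s^2\asymp1+\sigma s/Q$, that is, $s\asymp1+\sigma/Q$. The diagonal entry of $\bC$ for a user is of order $\bar c+\sigma^2/(U+Q)$. This is the first claim.

For two responses of one user, $2-2r_{ij}=2(1+c_d)/s^2$. Let $L=(\log(s/\sqrt{2+2c_d}))_+$. The special pairs contribute exactly $UQL/\beta^2$ on item contrasts, so
\[
\frac1{c_d}\asymp\frac{U}{\sigma s}+\frac{UQL}{\sigma^2}.
\]
If $\sigma\le Q$, then $s\asymp1$ and $L\lesssim1$. By \eqref{eq:pairsingle}, the first sum dominates, and $c_d\asymp\sigma/U$. If $\sigma>Q$, then
\[
c_d\asymp\frac{\sigma^2}{UQ(1+L)},\qquad \frac{s^2}{1+c_d}\asymp\min\Big\{\frac{\sigma^2}{Q^2},\ (1+L)\frac UQ\Big\}.
\]
Taking logarithms gives $1+L\asymp\log(2+\min\{U,\sigma\}/Q)$. Both cases agree with the second claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:design}]
Let $\varepsilon\in(0,1)$ be the unique solution of
\begin{align}\label{eq:scalar}
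1=\varepsilon+\frac{M}{3N}\,\frac{\varepsilon\gamma}{\sqrt{(1+\gamma)(1+\varepsilon\gamma)}} .
\end{align}
Put $A=N\sqrt{1+\gamma}/M$. Both terms on the right are at most one, and one of them is at least $1/2$. Hence $\varepsilon\asymp\min\{1,(A+A^2)/\gamma\}\asymp\varepsilon^*$.

In the setting of (ii), $\bC_{\mathrm L}=\varepsilon\bI$. The upper bounds follow from Corollary~\ref{cor:lewis} and Theorems~\ref{thm:main} and~\ref{thm:est}. The lower bounds follow from (i) by conditioning on $\bmm$.

To prove (i), let $\gamma_i=\|\bd_i\|^2$ and $R_i^2=1+(y_iz_i)_+^2$. The variable $z_i$ is Gaussian with variance $\gamma_i$ and is independent of $w_i$. By \eqref{eq:Rz}, $\Pb(R_i\le t)\lesssim t/\sqrt{1+\gamma_i}$ for $t\ge1$. Consequently,
\[
\E\log\Big(1+\frac{\varepsilon\gamma_i}{R_i^2}\Big)
=\int_1^\infty\frac{2\varepsilon\gamma_i\,\Pb(R_i\le t)}{t(t^2+\varepsilon\gamma_i)}\,dt
\lesssim\frac{\varepsilon\gamma_i}{\sqrt{(1+\gamma_i)(1+\varepsilon\gamma_i)}}\le\frac{3N}{M}.
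\]
The last step uses monotonicity in $\gamma_i$ and \eqref{eq:scalar}. Since $\varepsilon\bH\preceq\bI+\varepsilon\sum_i\bd_i\bd_i^T/R_i^2$, we have $\det(\varepsilon\bH)\le\prod_i(1+\varepsilon\gamma_i/R_i^2)$. Thus $\E\log\det(\varepsilon\bH)\le KN$ for a universal $K$. Proposition~\ref{prop:cr}, the arithmetic--geometric mean inequality, and Jensen's inequality give
\[
\E\|\bx-\hat\bx\|^2\gtrsim\E\tr\bH^{-1}\ge N\exp\Big(-\frac1N\E\log\det\bH\Big)\gtrsim N\varepsilon .\qedhere
\]
\end{proof}

\end{document}
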